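# The Approximability of Fair Clustering without Constraint Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering, every point has a color, and the fraction of each color in each cluster must lie between given lower and upper bounds. The known polynomial-time constant-factor algorithms for general bounds may miss those bounds by a few points per cluster. We show that this violation cannot be removed. For every $\epsilon>0$, fair $k$-center, $k$-median, and $k$-means are NP-hard to approximate within $n^{1-\epsilon}$ when the number of colors is part of the input. This holds on the real line, with disjoint color classes, and for the commonly used 80% rule. For $k$-center, the exponent is optimal. We also give a constant-factor algorithm for fair $k$-center, with no violation and any number of colors, whenever the bounds have a fixed common denominator. Both results start from the treatment of two-sided size constraints by Dick et al.

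## 1 Introduction

**Motivation and Overview:** Suppose each of $n$ points belongs to one of $\Gamma$ groups, called colors. A cluster is *fair* if, for each color $h$, the fraction of its points with that color lies in a prescribed interval $[\alpha_h,\beta_h]$. Bercea et al. [5] and Bera et al. [4] introduced this model, generalizing that of Chierichetti et al. [6]. They gave constant-factor algorithms for $k$-center, $k$-median, and $k$-means whose clusters may violate the constraints by a small additive amount. Their work left open whether there is a *true* approximation, meaning one whose output is fair. Feasibility is no obstacle, since a fair clustering exists exactly when the whole dataset is fair.

We approach this question through the balanced clustering problem of Dick et al. [8], in which cluster sizes have both lower and upper bounds. Their algorithm forms coarse clusters, called empires, with enough mass to absorb the rounding of the centers. One integral flow then enforces both kinds of bounds. They also show that lower bounds make the remaining discrete choices erratic: in their instances, the optimal cost rises and falls with the parity of $k$.

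Fairness is a two-sided constraint whose bounds move with the size of the cluster. Once the sizes are fixed, an integral flow again finds the assignment, so the difficulty lies in choosing the sizes. The room for color $h$ in a cluster of size $s$ is $\lfloor\beta_h s\rfloor$, and the loss from this floor oscillates with $s$. When the oscillation has a short period, small empires absorb it. When it has a long period, it can encode an NP-hard problem.

**Our Contributions:**

- **Hardness of fair clustering:** Fair $k$-center, $k$-median, and $k$-means are NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 9). This answers the question above in the negative. The result holds with upper bounds alone. It also holds when each color must stay within fixed factors of its share of the dataset. Opening extra centers does not help.

- **Structure of fair clustering:** We construct bounds under which adding a small block of points to a large cluster creates room for a prescribed set of colors. That set is determined by the approximate size of the cluster. The parities of the cluster sizes then act as Boolean variables, even if the sizes are perturbed by large amounts (Section 3).

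- **Fair $k$-center with fixed bounds:** If all bounds are multiples of $1/q$, we give a true $(10q-6)$-approximation in time $n^{O(q)}$, for any number of colors (Theorem 1). Thus every fixed rule, such as "between 40% and 60%", admits a constant factor in polynomial time.

**Related Work:** True approximations were known in several special cases. Chierichetti et al. [6] handle two colors whose ratio is bounded by an integer. Rösner and Schmidt [16] and Bercea et al. [5] give constant factors for $k$-center when $\alpha_h=\beta_h$ for every $h$. These two works are the closest to our algorithm, since they also use cluster sizes that are multiples of a basic size. Bandyapadhyay et al. [2] give a constant factor for $k$-center in a related pairwise model. Ahmadian et al. [1] study a common upper bound on all colors.

For general bounds, Dai, Makarychev, and Vakilian [7] give a true $O(\log k)$-approximation for $k$-median in time $n^{O(\Gamma)}$. Bandyapadhyay, Fomin, and Simonov [3] obtain constant factors in time exponential in $k$ and $\Gamma$. To our knowledge, the earlier inapproximability factors for disjoint colors were constants. One example is the factor $3-\epsilon$ for fair $k$-center with prescribed centers [5].

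Ding et al. [9] extend the two-sided size constraints of [8] to non-uniform upper bounds and outliers. Encoding hard problems in fractional parts goes back to Lagarias [15] and to Eisenbrand and Rothvoß [10]. Those reductions use numbers written in binary. Our numbers count input points, so they must be polynomially bounded.

## 2 Fair $k$-Center with Fixed Bounds

This section treats the case where the rounding loss has a short period.

**Theorem 1.** *Suppose every $\alpha_h$ and $\beta_h$ is a multiple of $1/q$. On every feasible instance, Algorithm 1 returns a fair clustering with at most $k$ centers and radius at most $(10q-6)\,\mathrm{OPT}$, in time $n^{O(q)}$.*

An instance consists of a set $V$ of $n$ points with a metric $d$, a partition of $V$ into color classes $V_1,\dots,V_\Gamma$, rational bounds $0\le\alpha_h\le\beta_h\le1$, and an integer $k$. Several points may share a location. A set $C\subseteq V$ is *fair* if
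$$\alpha_h|C|\le |C\cap V_h|\le\beta_h|C|\qquad\text{for all }h.$$
A solution chooses at most $k$ centers in $V$ and an assignment $f$ of points to centers under which every cluster is fair. The objectives are:

1. $k$-center: $\max_x d(x,f(x))$, called the radius;
2. $k$-median: $\sum_x d(x,f(x))$;
3. $k$-means: $\sum_x d(x,f(x))^2$.

The constraints are linear, so **a disjoint union of fair sets is fair**. We use this fact throughout.

> **Algorithm 1: Fair $k$-center with fixed bounds.** Try the pairwise distances $t$, including $0$, in increasing order. Stop at the first success.
>
> 1. Join points at distance at most $t$. For each connected component $U$ separately, try every list of $r\le q-1$ centers $c_i\in U$ and sizes $s_i$ with $\sum_i s_i\equiv|U|\pmod q$.
> 2. Set aside disjoint sets $B_i$, each consisting of $s_i$ points within distance $t$ of $c_i$. Divide the rest of $U$ into empires of exactly $q$ points.
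> 3. Use a flow to find fair clusters of radius at most $(10q-8)t$ that partition $U$: one of size $s_i$ at each $c_i$, and one of size $q$ for each empire.
> 4. If every component succeeds, choose a maximal set of points at pairwise distance greater than $2t$. If it has at most $k$ points, merge the clusters onto these points.

For the analysis, let $t=\mathrm{OPT}$ and fix an optimal solution.

**Step 1: Exceptional Clusters.** Each component $U$ is a union of optimal clusters. We show that a few of them account for the residue of $|U|$.

**Lemma 2.** *There are $r\le q-1$ optimal clusters $C_1,\dots,C_r$ in $U$ with $\sum_i|C_i|\equiv|U|\pmod q$.*

*Proof.* Start with all optimal clusters in $U$. By the pigeonhole principle on prefix sums, any $q$ integers have a nonempty subfamily whose sum is divisible by $q$. Discard such subfamilies until fewer than $q$ clusters remain. ∎

Call these clusters *exceptional*. From now on, consider the trial that lists their centers and sizes.

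**Step 2: Empires.** The sets $B_i$ exist, since the $C_i$ are one possible choice. Bipartite matching finds such sets.

The cube of a connected graph has a Hamiltonian path, which can be built from a spanning tree in polynomial time [13]. We can therefore order $U$ so that consecutive points are within distance $3t$. Delete the points of $\bigcup_i B_i$ from this order, and cut what remains into consecutive groups of $q$ points. Borrowing the terms of [8], we call each group an *empire* and its first point its *monarch*.

**Lemma 3.** *The following hold.*

*(a) Every empire has diameter at most $8(q-1)t$.*

*(b) There is a bijection $\sigma:U\setminus\bigcup_i C_i\to U\setminus\bigcup_i B_i$ with $d(y,\sigma(y))\le2(q-1)t$ for all $y$.*

*Proof.* (a) Between two points of an empire, the original order visits only that empire and the sets $B_i$. Contract each $B_i$ to a node and remove cycles from this walk. The resulting path has at most $q+r$ nodes. Each step costs at most $3t$, and crossing a set $B_i$ costs at most $2t$. The total is at most $(3(q+r-1)+2r)t\le8(q-1)t$.

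(b) Consider the balls of radius $t$ around the $c_i$, and group them by the connected components of their intersection graph. The unions of different groups are disjoint, and each union has diameter at most $2rt$. Each union contains equally many points of $\bigcup_i B_i$ and of $\bigcup_i C_i$. So we may define $\sigma$ by an arbitrary bijection inside each union, and as the identity elsewhere. ∎

**Step 3: Flow.** We now have a list of centers with prescribed sizes. Each $c_i$ has size $s_i$, and each monarch has size $q$.

Build a network in which every point of $U$ supplies one unit. A point of color $h$ may send its unit to a node $(c,h)$ if it is within distance $(10q-8)t$ of the center $c$. If $c$ has prescribed size $s$, then $c$ demands $s$ units, and the arc from $(c,h)$ to $c$ has lower bound $\lceil\alpha_h s\rceil$ and upper bound $\lfloor\beta_h s\rfloor$.

**Lemma 4.** *This network has a feasible integral flow.*

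*Proof.* All bounds are integers, so by the Integral Flow Theorem it suffices to give a fractional flow.

Send each exceptional cluster $C_i$ to $c_i$. This meets the bounds at $c_i$ because $C_i$ is fair.

Now let $x$ belong to any other optimal cluster $C$. For each $y\in C$, send a $1/|C|$ fraction of $x$ to the monarch of the empire containing $\sigma(y)$. By Lemma 3, the distance is at most
$$2t+2(q-1)t+8(q-1)t=(10q-8)t.$$
Each $y$ carries one unit in total, with the color proportions of its fair cluster $C$. Each monarch receives $q$ such units. Its mass of color $h$ therefore lies in $[\alpha_hq,\beta_hq]$. Both endpoints are integers, so they equal the bounds on the arc. ∎

**Step 4: Merging.** An optimal cluster has diameter at most $2t$. Hence the maximal set chosen in Step 4 has at most $k$ points. Every center from Step 3 is within $2t$ of one of these points, and we reassign its whole cluster there. Merging preserves fairness and gives radius at most $(10q-6)t$.

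*Proof of Theorem 1.* The steps above show that the algorithm succeeds at $t=\mathrm{OPT}$. A success at any smaller $t$ also gives a fair solution of radius at most $(10q-6)t$. There are $n^{O(q)}$ trials for each component and each $t$, and every trial takes polynomial time. ∎

For arbitrary bounds, there is a trivial $3k$-approximation. At $t=\mathrm{OPT}$, the graph of Step 1 has at most $k$ components, each fair and of diameter at most $3kt$. Make each component a cluster, and take the best feasible result over all $t$. Section 4 shows that this is nearly optimal.

## 3 Structure of Fair Clustering

We begin with a small example. If a color has upper bound $1/2$, then a cluster of even size wastes no room for that color, and a cluster of odd size wastes half a point. Every cluster sees the same pattern.

Now raise the bound very slightly above $1/2$. Over a long window of sizes, the waste is still essentially determined by parity. Which parity is better, however, depends on where the window lies. With many colors, we can give each large cluster its own pattern. We use these patterns to encode an NP-complete problem.

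An instance of *3-dimensional matching* is a nonempty set $T\subseteq[m]^3$ of triples. A *perfect matching* is a subset of $T$ that uses each value of $[m]$ exactly once in each coordinate. Deciding whether one exists is NP-complete [14].

**Tests:** A *test* is a tuple $g=(i,j,\pm)$ with $i\in\{1,2,3\}$ and $j\in[m]$. For a triple $\tau$, define
$$e_{(i,j,+)}(\tau)=\mathbb 1[\tau_i>j],\qquad b_{(i,j,+)}=m-j,$$
$$e_{(i,j,-)}(\tau)=\mathbb 1[\tau_i\le j],\qquad b_{(i,j,-)}=j.$$
Taking differences of consecutive values of $j$ shows that
$$X\subseteq T\text{ is a perfect matching}\iff\sum_{\tau\in X}e_g(\tau)=b_g\ \text{ for every test }g.\tag{1}$$

We represent these tests by fractional parts of polynomially bounded numbers. Let $D=4m$, and set
$$A_\tau=1+\tau_1D+\tau_2D^2+\tau_3D^3,$$
$$\phi_{(i,j,+)}=\frac1{D^{i+1}}+\frac{2m-1-j}{D},\qquad \phi_{(i,j,-)}=1-\phi_{(i,j,+)}.$$
Then $A_\tau<D^4$, and every $\phi_g$ is a multiple of $D^{-4}$ lying in $(0,1)$.

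**Lemma 5.** *The fractional part of $\phi_gA_\tau$ lies in $(1/2,1)$ if $e_g(\tau)=1$, and in $(0,1/2)$ otherwise.*

*Proof.* Let $\rho=(A_\tau\bmod D^i)/D^i$. Since $A_\tau\equiv1\pmod D$, we have $0<\rho<1$. Modulo $1$,
$$\phi_{(i,j,+)}A_\tau\equiv\frac{\tau_i+\rho}{D}+\frac{2m-1-j}{D}=\frac12+\frac{\tau_i-j-1+\rho}{4m}.$$
The last numerator is nonzero and lies in $(-m,m)$. It is positive exactly when $\tau_i>j$. This proves the claim for $(i,j,+)$.

Replacing $\phi$ by $1-\phi$ negates the product modulo $1$. This exchanges the two intervals, as required for $(i,j,-)$. ∎

**Oscillation:** Fix an integer $E\ge2m$. It will bound the perturbations of cluster sizes that the construction tolerates. Define
$$H=2D^4E,\qquad W_\tau=HA_\tau,\qquad\theta_g=\frac12+\frac{\phi_g}{H}.$$
Note that $1/2<\theta_g<1$.

**Lemma 6.** *For every test $g$, triple $\tau$, and integer $y$ with $|y|\le E$,*
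$$\lfloor\theta_g(W_\tau+y)\rfloor=\lfloor\theta_gW_\tau\rfloor+\lfloor y/2\rfloor+\mathbb 1[y\text{ is odd}]\,e_g(\tau).$$
*If $0\le y\le E$, then also $\lfloor\theta_gy\rfloor=\lfloor y/2\rfloor$.*

*Proof.* Expand
$$\theta_g(W_\tau+y)=\frac{W_\tau}2+\Big(\phi_gA_\tau+\frac y2\Big)+\frac{\phi_gy}{H}.$$
The first term is an integer. The second is a multiple of $D^{-4}$, and by Lemma 5 it is not an integer. The third has absolute value less than $D^{-4}$, so it does not affect the floor.

By Lemma 5 again, adding $1/2$ to $\phi_gA_\tau$ raises its floor by exactly $e_g(\tau)$. This gives the first identity. The second follows from $0\le\phi_gy/H<1/2$. ∎

**Colors and blocks:** Fix an integer $M\ge6m+1$, and call $M$ points a *unit*. We use $6m+2$ colors, all with lower bound zero:

- a *meter* color, with upper bound $1/M$;
- one color for each test $g$, with upper bound $\theta_g/M$;
- a *filler* color, with upper bound $1$.

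Given an integer $u\ge0$ and integers $0\le x_g\le u$, a *block of $u$ units with test counts $(x_g)$* is a set of $Mu$ points. Of these, $u$ have the meter color, $x_g$ have color $g$, and the rest are filler. The choice of $M$ makes the number of filler points nonnegative. We identify a block with its vector of color counts, so blocks can be added and compared.

We need three kinds of blocks.

| Block | Units | Count of test color $g$ |
|---|---|---|
| $P(u)$ | $u$ | $\lfloor\theta_gu\rfloor$ |
| $Q_\tau$ | $1$ | $e_g(\tau)$ |
| $Z$ | $m$ | $b_g$ |

**Lemma 7.** *The blocks have the following properties.*

*(a) Every $P(u)$ is fair.*

*(b) $P(W_\tau)+Q_\tau=P(W_\tau+1)$.*

*(c) If $X$ is a perfect matching, then $Z=\sum_{\tau\in X}Q_\tau$.*

*(d) $P(2m)$ has exactly $m$ points of each test color, and $Z\le P(2m)$ in every color.*

*Proof.* Part (a) follows from the definition of the bounds. Part (b) is Lemma 6 with $y=1$, and part (c) follows from (1).

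For (d), Lemma 6 gives $\lfloor\theta_g\cdot2m\rfloor=m$. Hence $P(2m)-Z$ is a block of $m$ units with test counts $m-b_g$, so it is nonnegative. ∎

A perfect matching thus lets us distribute $Z$ fairly among the blocks $P(W_\tau)$. The main lemma of this section is a robust converse.

**Lemma 8.** *Let $\lambda\ge0$ be an integer. Suppose a point set with color counts*
$$\sum_{\tau\in T}P(W_\tau)+Z+\lambda P(2m)$$
*is partitioned into fair clusters such that:*

*(i) there are distinct clusters $C_\tau$, one for each $\tau\in T$, with $\big||C_\tau|-MW_\tau\big|\le ME$;*

*(ii) every other cluster has at most $ME$ points.*

*Then $T$ has a perfect matching.*

*Proof.* Exactly a $1/M$ fraction of all points have the meter color, and no cluster exceeds this fraction. So every cluster has exactly this fraction, and its size is a multiple of $M$.

For $C=C_\tau$, write $|C|=M(W_\tau+y_C)$, so that $|y_C|\le E$. For every other cluster, write $|C|=My_C$, so that $0\le y_C\le E$. The $y_C$ are integers, and counting units gives
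$$\sum_Cy_C=m+2\lambda m.$$
Let $o$ be the number of clusters with $y_C$ odd, and let $X=\{\tau:y_{C_\tau}\text{ is odd}\}$. Then
$$|X|\le o\qquad\text{and}\qquad\sum_C\lfloor y_C/2\rfloor=\lambda m+\frac{m-o}2.$$

Fix a test $g$. By Lemma 7(d), the number of points of color $g$ is
$$\sum_{\tau\in T}\lfloor\theta_gW_\tau\rfloor+b_g+\lambda m.$$
A fair cluster of $u$ units holds at most $\lfloor\theta_gu\rfloor$ of them. By Lemma 6, all clusters together hold at most
$$\sum_{\tau\in T}\lfloor\theta_gW_\tau\rfloor+\lambda m+\frac{m-o}2+\sum_{\tau\in X}e_g(\tau).$$
Comparing the two expressions, we get
$$b_g\le\frac{m-o}2+\sum_{\tau\in X}e_g(\tau).\tag{2}$$

Add (2) for the tests $(i,j,+)$ and $(i,j,-)$. The result is $m\le m-o+|X|$. Since $|X|\le o$, both of the added inequalities are tight. Thus (2) is an equality for every test.

For $g=(1,m,+)$, both $b_g$ and $e_g$ vanish, so $o=m$. Equality in (2) now says that $\sum_{\tau\in X}e_g(\tau)=b_g$ for every $g$. By (1), $X$ is a perfect matching. ∎

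The tolerance $E$ is arbitrary, while each $W_\tau$ is at most $2D^8E$. This linear dependence on $E$ gives the exponent $1-\epsilon$ in the next section.

## 4 Hardness of Fair Clustering

Let $r_h=|V_h|/n$ be the share of color $h$ in the dataset. For rationals $0<a<1<b$, the *$(a,b)$-proportional bounds* are
$$\alpha_h=a\,r_h,\qquad\beta_h=\min(1,b\,r_h).$$
The 80% rule considered in [4] is the case $a=4/5$, $b=5/4$.

**Theorem 9.** *For every fixed $\epsilon\in(0,1)$, fair $k$-center, fair $k$-median, and fair $k$-means are NP-hard to approximate within $n^{1-\epsilon}$, even on the real line. This holds under each of the following restrictions:*

*(i) all lower bounds are zero;*

*(ii) the bounds are $(a,b)$-proportional, for any fixed rationals $0<a<1<b$.*

*It remains true if the algorithm may use any number of centers, placed anywhere on the line.*

We reduce from 3-dimensional matching, using the colors and bounds of Section 3. Number the triples $\tau^1,\dots,\tau^N$, where $N\le m^3$. We may assume that $m$ exceeds any fixed constant. Let $R\ge1$ be an integer chosen later, and put $E=11mR$. For restriction (i), take $M=6m+1$.

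**$k$-median and $k$-means:** Place the block $Z$ at position $0$. For $v=1,\dots,N$, place the block $P(W_{\tau^v})$ at position $v$. Set $k=N$.

**Lemma 10.** *If $T$ has a perfect matching, this instance has a fair solution of cost at most $mMN^2$ under either objective. Otherwise, every fair clustering, with any centers, costs at least $E/4$.*

*Proof.* Let $X$ be a perfect matching, and open centers at $1,\dots,N$. By Lemma 7(c), $Z$ splits into the blocks $Q_\tau$ for $\tau\in X$. Send each of these to the position of $P(W_\tau)$, and assign all other points to their own positions. The clusters are fair by Lemma 7(a) and (b). Only $mM$ points move, each by at most $N$.

Conversely, take a fair clustering of cost less than $E/4$. Call a point *displaced* if it is at distance at least $1/2$ from its center. Each displaced point costs at least $1/4$, so there are fewer than $E$ of them.

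For each $v$, merge all clusters whose centers are at distance less than $1/2$ from $v$, and call the result $C_{\tau^v}$. This cluster differs from the block at $v$ only in displaced points. Every remaining cluster consists of displaced points and points of $Z$, so its size is at most $E+mM\le ME$. Lemma 8 with $\lambda=0$ gives a perfect matching. ∎

**$k$-center:** Here even one point cannot travel far. We instead pass the color counts of $Z$ along a chain of small fair blocks.

Let $S=2R+1$. The instance consists of:

- a *heavy block* $P(W_{\tau^v})$ at position $vS$, for $v=1,\dots,N$;
- a *relay* $P(2m)$ at each integer position $0,1,\dots,NS$;
- the block $Z$ at position $0$.

Set $k=NS+1$.

**Lemma 11.** *If $T$ has a perfect matching, this instance has a fair solution of radius at most $1$. Otherwise, every fair clustering, with any centers, has radius greater than $R$.*

*Proof.* Let $X$ be a perfect matching, and open a center at every occupied position. For $0\le x\le NS$, define
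$$F_x=\sum_{v:\ \tau^v\in X,\ vS>x}Q_{\tau^v}.$$
By Lemma 7, we have $F_0=Z$, $F_{NS}=0$, and $0\le F_x\le Z\le P(2m)$. For each $x<NS$, choose points with color counts $F_x$ from the relay at $x$, and assign them to the center at $x+1$. Assign all other points to their own positions.

The cluster at $0$ has color counts $P(2m)$. The cluster at $x\ge1$ has a net gain of $F_{x-1}-F_x$. This gain is $Q_\tau$ if $x$ holds the heavy block of a triple $\tau\in X$, and is zero otherwise. So every cluster has color counts
$$P(2m),\qquad P(2m)+P(W_\tau),\qquad\text{or}\qquad P(2m)+P(W_\tau+1).$$
All of these are fair, and the radius is at most $1$.

Conversely, take a fair clustering of radius at most $R$. Each cluster has diameter at most $2R<S$, so it meets at most one heavy block. Merge the clusters that meet the heavy block of $\tau$, and call the result $C_\tau$.

The cluster $C_\tau$ contains the whole heavy block. Its other points come from $Z$ and from at most $4R+1$ relays, so they number at most
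$$M\big(m+2m(4R+1)\big)\le11mRM=ME.$$
The same bound holds for the size of any cluster that meets no heavy block. Lemma 8 with $\lambda=NS+1$ gives a perfect matching. ∎

**Proportional bounds:** We add a distant set of points that adjusts the overall share of each color. In this part, take
$$M=\left\lceil\frac{6m+1}{\min(1-a,\ b-1)}\right\rceil.$$
This is at least $6m+1$, and it is still $O(m)$.

**Lemma 12.** *Either instance above, with $n$ points, can be extended to one with $O(n+MHD^4)$ points and one more center, such that Lemma 10 or Lemma 11, respectively, holds under the $(a,b)$-proportional bounds.*

*Proof.* In this proof, $h$ ranges over the meter and test colors, and $\beta_h$ is the upper bound from Section 3. Let $n_h$ be the number of original points of color $h$. Then
$$n_h\le n/M\le2\beta_hn,\qquad B:=\sum_h\beta_h\le\min(1-a,\ b-1).$$

Choose a constant $K>1$ with $2/K\le(1-a)/b$ and $b(1-1/K)\ge1$. Write $b=b_1/b_2$ with positive integers $b_1,b_2$. Let $n'$ be the least multiple of $b_1MHD^4$ that is at least $Kn$. Each $\beta_h$ is a multiple of $1/(MHD^4)$, so $\beta_hn'/b$ is an integer.

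Add $n'-n$ points at position $-2E$. Give $\beta_hn'/b-n_h$ of them color $h$, and make the rest filler. The fraction of color $h$ in this new set satisfies
$$\frac ab\,\beta_h\le\Big(\frac1b-\frac2K\Big)\beta_h\le\frac{\beta_hn'/b-n_h}{n'-n}\le\frac{\beta_h}{b(1-1/K)}\le\beta_h.\tag{3}$$
In particular, all the new counts, including that of the filler, are nonnegative.

Color $h$ now has share $\beta_h/b$, so its proportional interval is $[(a/b)\beta_h,\beta_h]$. The filler has share $1-B/b$. Its upper bound is $\min(1,b-B)=1$, and its lower bound is at most $a\le1-B$. Hence the filler constraints hold in any set that satisfies the other upper bounds.

Suppose $T$ has a perfect matching. By (3), the new set is a fair cluster, and it has cost zero. The clusters built in Lemmas 10 and 11 are unions of blocks $P(u)$ with $u\ge2m$. In such a block the meter fraction is exactly $1/M$, and
$$\lfloor\theta_gu\rfloor\ge(1-1/m)\,\theta_gu\ge(a/b)\,\theta_gu$$
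for large $m$. So these clusters also satisfy the new lower bounds.

Conversely, a cluster containing both new and original points has a point at distance at least $E$ from its center. This is impossible if the cost is less than $E/4$, or if the radius is at most $R$. In those cases the original points are partitioned into clusters obeying the original upper bounds, and the earlier proofs apply. ∎

*Proof of Theorem 9.* We have $N\le m^3$, $M=O(m)$, and $W_\tau\le2D^8E=O(m^9R)$. So every instance above has $n=O(m^{13}R)$ points, which is at most $m^{14}R$ for large $m$.

The gap between the two cases is at least $R$ for $k$-center. For the other two objectives it is at least $E/(4mMN^2)$. For large $m$, both are at least $R/m^8$.

Choose $R=m^{\lceil23/\epsilon\rceil}$. The instance can then be written down in polynomial time, and
$$n^{1-\epsilon}\le m^{14}R^{1-\epsilon}\le R/m^9<R/m^8.$$

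If the whole point set is not fair, the instance is infeasible, and so $T$ has no perfect matching. Otherwise, the cost returned by an $n^{1-\epsilon}$-approximation decides whether $T$ has one. The lower bounds in Lemmas 10–12 hold for any number and placement of centers, which proves the last claim. ∎

**Consequences:** We record three further conclusions.

First, the centers of the good solutions are known in advance. Theorem 9 therefore also holds for the *fair assignment* problem, where the centers are given.

Second, since $k\le n$, fair $k$-center is NP-hard to approximate within $k^{1-\epsilon}$. The $3k$-approximation from Section 2 has the optimal exponent in both $k$ and $n$.

Third, the reduction uses only $6m+2$ colors. Under the Exponential Time Hypothesis, 3-dimensional matching cannot be solved in time $2^{o(m)}$. This follows from the sparsification lemma [12] and the standard reduction from 3-SAT with linearly many elements. Under that hypothesis, no algorithm with running time $2^{o(\Gamma)}n^{O(1)}$ achieves ratio $n^{1-\epsilon}$ for any of the three objectives. Some exponential dependence on the number of colors, as in [7], is therefore necessary.

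## 5 Conclusion

Unless $\mathrm P=\mathrm{NP}$, fair clustering with general bounds has no true approximation within $n^{1-\epsilon}$, although a violation of a few points per cluster allows a constant factor. The obstruction is the rounding loss in the room for each color, which oscillates with the cluster size. When the bounds have a fixed denominator, empires and an integral flow remove this obstruction for $k$-center.

Our hardness result needs both the number of colors and the denominators to grow. We do not settle whether a constant factor is possible for a fixed number of colors with arbitrary bounds, or for $k$-median and $k$-means with a fixed denominator.
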